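\documentclass[11pt,reqno]{amsart}

\usepackage{amssymb}
\usepackage{mathtools}
\usepackage{enumerate}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{examples}{Examples}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\vol}{\operatorname{cap}}

\begin{document}

\title[Convex supermartingale fields]{Convex supermartingale fields and Fenchel-Moreau duality along semimartingales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $f_t(x)$ be a continuous real-valued random field which is convex in $x\in\R^d$ and a local supermartingale in $t$ for each $x$. We prove that for every continuous semimartingale $X$ the process $f_t(X_t)$ is the sum of a local martingale and a process of finite $p$-variation for all $p>2(d+1)/(d+2)$. No differentiability is assumed. In every dimension the conclusion can fail at $p=2(d+1)/(d+2)$, even if $X$ is a Brownian motion and $f$ decreases in time. Under a coercivity condition, these fields are exactly the Fenchel conjugates of the convex fields which satisfy Jensen's inequality along martingales, so the result gives the optimal $p$-variation regularity of the penalty term in their dual representation. The proof rests on a martingale inequality which is obtained by induction on the scale and on the dimension.
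\end{abstract}

\maketitle

\section{Introduction}

This article studies the behavior in time of the conjugate of an $L^0$-valued convex function. Drapeau, Jamneshan and Kupper \cite{DJK} obtain a Fenchel-Moreau theorem for such functions by extending them from deterministic to random arguments. On a filtered probability space both values and arguments become processes, and to use the duality in stochastic calculus one has to know which processes the extension produces. Let $g$ be a coercive convex function on $\R^d$ whose values are continuous adapted processes, and suppose that $g$ satisfies Jensen's inequality along martingales (see Section \ref{s:duality}). For continuous semimartingales $X$ and $Y$, the terms $g_t(X_t)$ and $\langle X_t,Y_t\rangle$ in the representation
\begin{equation}\label{e:introFM}
g_t(X_t)=\sup_Y\{\langle X_t,Y_t\rangle-g_t^\ast(Y_t)\}
\end{equation}
are semimartingales. As for the conjugate $f=g^\ast$, Jensen's inequality means precisely that it is a supermartingale at every deterministic point.

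We determine what this implies at semimartingale arguments. Let $f_t(x)$ be any continuous real-valued field which is convex in $x\in\R^d$ and a local supermartingale in $t$. We prove that for every continuous semimartingale $X$ one has
\begin{equation}\label{e:introdec}
f_t(X_t)=M_t+A_t,
\end{equation}
where $M$ is a continuous local martingale and $A$ has finite $p$-variation for all
\[
p>p_d:=\frac{2(d+1)}{d+2}.
\]
Since $p_d<2$, the process $f_t(X_t)$ is a Dirichlet process \cite{Follmer}, and continuous semimartingales can be integrated against it by adding an It\^o and a Young integral. If $f$ decreases in time, we obtain an It\^o-Tanaka formula with an arbitrary predictable subgradient. The range of $p$ is exact: for every $d$ we construct a decreasing field for which $A$ has infinite $p_d$-variation along a Brownian motion with positive probability. Thus the semimartingale property can be lost already on the line, where the threshold is $4/3$. Nothing of the kind holds for any $p<2$ if the dimension is infinite, or if supermartingales are replaced by submartingales.

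The main step is the inequality
\begin{equation}\label{e:introineq}
E\sum_{k=1}^N\big(f_{\tau_{k-1}}(X_{\tau_k})-f_{\tau_k}(X_{\tau_{k-1}})\big)\le C N^{d/(2d+2)}
\end{equation}
for stopping times $\tau_0\le\dots\le\tau_N$, where now $X$ is a martingale in the unit ball and $|f|\le1$ on the ball of radius two. We cut time into blocks on which $f$ is almost affine on an ellipsoid around $X$. If the ellipsoid is small, a change in the shape of $f$ raises the expected integral of $f^\ast$, which limits the number of such changes. If the ellipsoid has a long axis, then $X$ hardly moves relative to that axis, and the inequality in dimension $d-1$ applies. The blocks yield \eqref{e:introdec}, and \eqref{e:introineq} also enters the counterexample at $p=p_d$.

For a deterministic convex function which does not depend on time, \eqref{e:introdec} holds with $p=1$ by Meyer \cite{Meyer}, and the martingale part is identified in \cite{Bouleau,Grinberg}. The closest earlier result that we know is due to Lowther \cite{Lowther}. For a class of deterministic functions on the line which includes the convex and decreasing ones, he obtains a remainder with zero continuous quadratic variation, and he allows jumps. He also asked whether deterministic convex and decreasing functions preserve semimartingales \cite{LowtherBlog}. Our counterexamples are random and do not address that question. For convex or concave path-dependent functionals we refer to \cite{Saporito,BT}. It\^o-Wentzell formulas \cite{Kunita,DFJS} and the conjugacy theory of random fields in \cite{BK} require differentiability in space. We are not aware of an earlier decomposition for general convex supermartingale fields, even with a remainder of zero quadratic variation.

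Several tools are borrowed. The logarithmic Laplace transform is used to produce ellipsoids as in \cite{Klartag,BE}. Volume estimates for convex and decreasing functions go back to Krylov \cite{Krylov}. The alternative between a full-dimensional and a lower-dimensional case follows the pattern of Bourgain and Guth \cite{BG}. We estimate $p$-variation by counting oscillations as in \cite{PX}, and the use of rare events on many scales at the critical exponent is inspired by Taylor \cite{Taylor}.

Section \ref{s:extension} contains the inequality, the extension result and the counterexamples. Section \ref{s:duality} applies them to the representation \eqref{e:introFM}.

\section{Extension of convex supermartingale fields}\label{s:extension}

\subsection{Preliminaries}
We fix a filtered probability space $(\Omega,\F,(\F_t)_{t\in[0,1]},P)$ satisfying the usual conditions. The closed ball of radius $r$ about $0$ in $\R^d$ is denoted by $B_r$. The letters $c,C$ stand for positive constants which depend only on $d$ and on their subscripts, and which may change from line to line. The words increasing and decreasing are meant in the weak sense.

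The $p$-variation of a path $A$ is $\var_p(A):=\sup(\sum_k|A_{t_k}-A_{t_{k-1}}|^p)^{1/p}$, where the supremum runs over all finite increasing sequences in $[0,1]$. For $p\ge1$, let $\cS_p$ be the space of processes $M+A$, where $M$ is a continuous local martingale with $M_0=0$ and $A$ is continuous and adapted with $\var_p(A)<\infty$ a.s. These spaces increase with $p$, and $\cS_1$ is the space of continuous semimartingales. For $p<2$ the decomposition is unique, since $A$ has zero quadratic variation. Hence membership in $\cS_p$ can then be verified after localization.

\begin{definition}
Let $U$ be a ball or $\R^d$. A \emph{convex field} on $U$ is a family of real-valued adapted processes $(f_t(x))_{t\in[0,1]}$, $x\in U$, which is pathwise continuous in $(t,x)$ and convex in $x$. It is a \emph{convex supermartingale field} if $f_t(x)-f_0(x)$ is a local supermartingale for every $x$. Its \emph{extension} to $U$-valued processes is given by $f(X)_t:=f_t(X_t)$.
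\end{definition}

\begin{examples}
\begin{enumerate}[a)]
\item Every convex field which decreases in $t$ is a convex supermartingale field.
\item If $\xi\colon\R^d\to L^0$ is convex with integrable values and the filtration is Brownian, then $E[\xi(x)|\F_t]$ has a version which is a convex supermartingale field.
\item The same holds for the Snell envelopes of a family of bounded payoff processes which is convex in a parameter $x$, provided that the envelopes are continuous in time.
\end{enumerate}
\end{examples}

If a convex supermartingale field is bounded, approximation by step functions gives $E[f_\tau(\xi)|\F_\sigma]\le f_\sigma(\xi)$ for stopping times $\sigma\le\tau$ and $\F_\sigma$-measurable $\xi$. For a bounded martingale $X$ in $U$, both brackets in
\begin{equation}\label{e:split}
f_\sigma(X_\tau)-f_\tau(X_\sigma)=\big[f_\sigma(X_\tau)-f_\sigma(X_\sigma)\big]+\big[f_\sigma(X_\sigma)-f_\tau(X_\sigma)\big]
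\end{equation}
therefore have nonnegative conditional expectation given $\F_\sigma$.

A \emph{partition} is an increasing sequence $\pi=(\tau_k)_{k\ge0}$ of stopping times in $[0,1]$. It is a \emph{partition of $[0,1]$} if $\tau_0=0$ and a.s.\ $\tau_k=1$ for large $k$. We write $|\pi|$ for the number of $k$ with $\tau_{k-1}<\tau_k$, and set
\[
T(f,X,\pi):=\sum_{k\ge1}E\big[f_{\tau_{k-1}}(X_{\tau_k})-f_{\tau_k}(X_{\tau_{k-1}})\big].
\]
The pair $(f,X)$ is called \emph{normalized} if $f$ is a convex supermartingale field on $B_2$ with $|f|\le1$, and $X$ is a continuous martingale with values in $B_1$.

We use two facts on log-concave functions. The first is Pr\'ekopa's theorem \cite{Prekopa}: their marginals are log-concave. The second is that there is $c_0\in(0,1)$, depending only on $d$, such that every log-concave probability density $\rho$ on $\R^d$ with mean zero and identity covariance satisfies
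\begin{equation}\label{e:envelope}
c_01_{B_{c_0}}(z)\le\rho(z)\le c_0^{-1}e^{-c_0|z|}.
\end{equation}
Indeed, $c1_{B_c}\le\rho\le C$ by \cite[Theorem 5.14]{LV}. The convex set $\{\rho\ge c/2\}$ contains $B_c$ and has volume at most $2/c$, so it lies in a fixed ball. Log-concavity along rays gives the exponential decay.

\subsection{Local affine approximation}
Let $d\ge1$. For a continuous convex function $f\colon B_2\to[-1,1]$, $0<h\le1$ and $|x|<2$, define
\[
f^\ast(y):=\max_{x'\in B_2}\{\langle x',y\rangle-f(x')\},\qquad
f^h(x):=h\log\int_{\R^d}e^{(\langle x,y\rangle-f^\ast(y))/h}\,dy.
\]
Thus $f^h$ is obtained by replacing the supremum in the Fenchel-Moreau formula by an exponential integral.

\begin{lemma}\label{l:reg}
For $0<h\le1$ the following hold.
\begin{itemize}
\item[(i)] The function $f^h$ is smooth and convex, and $|f^h|\le C$ on $B_{7/4}$. The map $f\mapsto f^h(x)$ is increasing, concave and $1$-Lipschitz for the uniform norm.
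\item[(ii)] $|f^{\theta h}-(1-\theta)f-\theta f^h|\le dh$ for all $0<\theta\le1$.
\item[(iii)] For $x\in B_1$ there is a symmetric positive definite matrix $R=R(f,x,h)$, continuous in $(f,x)$, such that $x+RB_{2d}\subset B_{3/2}$. On this ellipsoid each of $f$ and $f^h$ is within $Ch$ of an affine function. For all $0<\theta\le1$, the Hessian of $v\mapsto f^{\theta h}(x+Rv)$ is at least $c_\theta hI$ on $B_{2d}$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The bound follows from $2|y|-1\le f^\ast(y)\le2|y|+1$. Since $f^\ast(y)$ is jointly convex in $(f,y)$, concavity in $f$ follows from Pr\'ekopa's theorem. The other assertions are immediate from the definition.

(ii) The convex function $D(y):=f(x)+f^\ast(y)-\langle x,y\rangle$ is nonnegative and vanishes at some $y_0\in\partial f(x)$. We have $f^h(x)=f(x)+h\ell(h)$ with $\ell(h):=\log\int e^{-D/h}dy$. From $D\ge0$ and $D(y_0+\theta z)\le\theta D(y_0+z)$ we get $\ell(h)+d\log\theta\le\ell(\theta h)\le\ell(h)$. The expression in (ii) equals $\theta h|\ell(\theta h)-\ell(h)|$, which is at most $dh$.

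(iii) Let $m$ and $\Gamma$ be the mean and covariance of the probability density proportional to $e^{(\langle x,y\rangle-f^\ast(y))/h}$, and let $\rho$ be the density of $z=\Gamma^{-1/2}(y-m)$. Put $r:=c_0/(4d)$ and $R:=rh\Gamma^{-1/2}$. A change of variables shows that, up to an affine function of $v$, $f^{\theta h}(x+Rv)$ equals
\begin{equation}\label{e:local}
\theta h\log\int\big(e^{r\langle v,z\rangle}\rho(z)\big)^{1/\theta}dz.
\end{equation}
By \eqref{e:envelope} the integral converges for $|v|<4d$, whereas the integral defining $f^h$ diverges outside $B_2$. Hence $x+RB_{4d}\subset B_2$, and so $x+RB_{2d}\subset B_{3/2}$. For $|v|\le2d$ we have
\[
c1_{B_{c_0}}(z)\le e^{r\langle v,z\rangle}\rho(z)\le c_0^{-1}e^{-c_0|z|/2}.
\]
Thus \eqref{e:local} is bounded by $Ch$ in absolute value. This gives the affine approximation of $f^h$ and $f^{h/2}$, and by (ii) that of $f$. Finally, the Hessian of \eqref{e:local} is $hr^2/\theta$ times the covariance of a probability density which is at least $c_\theta$ on $B_{c_0}$.
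\end{proof}

Now let $(f,X)$ be normalized. By Lemma \ref{l:reg}(i) and the conditional Jensen inequality in $C(B_2)$, both $f^h_t:=(f_t)^h$ and
\[
\Phi^h:=f+f^h
\]
are convex supermartingale fields on $B_{7/4}$. They are bounded by $C$, and hence $C$-Lipschitz on $B_{3/2}$.

Fix a stopping time $\sigma$. Put $R:=R(f_\sigma,X_\sigma,h)$ and $v_t:=R^{-1}(X_t-X_\sigma)$ for $t\ge\sigma$. Let $e_0,\dots,e_d$ be the vertices of a regular simplex circumscribed about $B_2$, so that $|e_i|=2d$. For $\psi\in\{f,f^h\}$ take the Doob-Meyer decompositions
\[
\psi_t(X_\sigma+Re_i)=M^i_t-D^i_t,\qquad t\ge\sigma,
\]
where $D^i$ is increasing with $D^i_\sigma=0$. As $\psi$ is bounded and continuous, the $M^i$ are continuous square integrable martingales. Let $L^\psi_t$ be the affine function with value $M^i_t$ at $X_\sigma+Re_i$ for each $i$, and set
\[
G_t:=(L^f_t-f_t)(X_\sigma)+(L^{f^h}_t-f^h_t)(X_\sigma).
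\]
By convexity $\psi_t\le L^\psi_t$ on $X_\sigma+RB_2$, so both summands are nonnegative. By Lemma \ref{l:reg}(iii), $G_\sigma\le\Lambda h$ for a constant $\Lambda>0$ depending only on $d$.

We call $[\sigma,\tau]$ an \emph{$h$-block} if $\tau\ge\sigma$ is a stopping time such that $G_t\le2\Lambda h$ and $|v_t|\le1$ for $\sigma\le t\le\tau$. The block is \emph{exhausted} on the event that $G_\tau=2\Lambda h$ or $|v_\tau|=1$.

\begin{lemma}\label{l:block}
Let $[\sigma,\tau]$ be an $h$-block and $0<\theta\le1$. Put $L:=L^f$ and $\bar L:=(2-\theta)L^f+\theta L^{f^h}$.
\begin{itemize}
\item[(i)] For $\sigma\le t\le\tau$ one has $|f_t-L_t|\le Ch$ and $|\Phi^{\theta h}_t-\bar L_t|\le Ch$ on $X_\sigma+RB_2$.
\item[(ii)] For stopping times $\sigma\le s\le t\le\tau$ one has $E[L_s(X_t)-L_t(X_s)|\F_s]=0$, and likewise for $\bar L$.
\item[(iii)] $P([\sigma,\tau]\text{ is exhausted}\,|\F_\sigma)\le\frac12+\frac ChE[\Phi^h_\sigma(X_\tau)-\Phi^h_\tau(X_\sigma)|\F_\sigma]$.
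\end{itemize}
\end{lemma}

\begin{proof}
(i) A convex function $u\le0$ on $B_2$ satisfies $u(v)\ge2u(0)-u(-v)\ge2u(0)$. Hence $|\psi_t-L^\psi_t|\le2G_t$ on $X_\sigma+RB_2$ for $\psi\in\{f,f^h\}$. The second estimate follows from Lemma \ref{l:reg}(ii).

(ii) We have $L_t(X_s)=\sum_i\lambda_i(v_s)M^i_t$, where the barycentric coordinates $\lambda_i$ are affine and $v$ is a bounded martingale on $[\sigma,\tau]$. So both terms have conditional expectation $L_s(X_s)$.

(iii) Since $E[G_\tau|\F_\sigma]=G_\sigma+E[\Phi^h_\sigma(X_\sigma)-\Phi^h_\tau(X_\sigma)|\F_\sigma]$, Markov's inequality gives
\[
P(G_\tau=2\Lambda h|\F_\sigma)\le\frac12+\frac1{2\Lambda h}E[\Phi^h_\sigma(X_\sigma)-\Phi^h_\tau(X_\sigma)|\F_\sigma].
\]
The Hessian bound in Lemma \ref{l:reg}(iii) gives
\[
ch\,E[|v_\tau|^2|\F_\sigma]\le E[\Phi^h_\sigma(X_\tau)-\Phi^h_\sigma(X_\sigma)|\F_\sigma].
\]
The claim follows from \eqref{e:split}.
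\end{proof}

\subsection{A martingale inequality}
Taking $h=N^{-1/p_d}$ in the first part of the next result gives \eqref{e:introineq}.

\begin{proposition}\label{p:key}
Let $(f,X)$ be normalized.
\begin{itemize}
\item[(i)] For $d\ge0$, every partition $\pi$ and every $0<h\le1$,
\[
T(f,X,\pi)\le hE|\pi|+Ch^{1-p_d}.
\]
\item[(ii)] For $d\ge1$ there are $\theta\in(0,1)$, depending only on $d$, and partitions $\pi_1,\pi_2,\dots$ of $[0,1]$, each refining the previous one, such that $\pi_j$ consists of $\theta^j$-blocks and $E|\pi_j|\le C\theta^{-jp_d}$.
\end{itemize}
\end{proposition}

\begin{proof}
For $d=0$ we have $p_0=1$, and the sum in (i) telescopes and is at most $2$. Let $d\ge1$ and assume (i) in dimension $d-1$ on every filtered probability space. We prove (ii) and then (i) in dimension $d$. The parameters $\theta,\varepsilon\in(0,1)$ are chosen in Step 4. Constants without subscripts do not depend on them until then.

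\emph{Step 1.} We construct the partitions. Let $\pi_0$ start at $0$. The point following $\sigma$ is the first time $t$ at which the oscillation of $\Phi^\theta_t-\Phi^\theta_\sigma$ on $B_1$ equals $\varepsilon$, or $1$ if there is no such time. An oscillation $\varepsilon$ forces $|\Phi^\theta_t-\Phi^\theta_\sigma|\ge\varepsilon/4$ at a point of a fixed finite $c\varepsilon$-net of $B_1$. A supermartingale bounded by $C$ has a bounded expected sum of squared increments along any partition. Hence $E|\pi_0|\le C_\varepsilon$.

Let $j\ge1$ and suppose that $\pi_{j-1}$ is a partition of $[0,1]$. Put $h:=\theta^j$ and $\delta:=h^{p_d/2}$, so that
\begin{equation}\label{e:balance}
\delta^{-2}=h^{-1}(\delta/h)^d=h^{-p_d}.
\end{equation}
The partition $\pi_j$ starts at $0$. Given one of its points $\sigma<1$, form $R$, $v$ and $G$ as above. We call the block starting at $\sigma$ \emph{long} if the largest eigenvalue $\|R\|$ exceeds $\delta$, and \emph{short} otherwise. Let $e$ be an $\F_\sigma$-measurable unit eigenvector for this eigenvalue. The block ends at the first time $t>\sigma$ at which one of the following occurs:
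\begin{itemize}
\item[(a)] $G_t=2\Lambda h$ or $|v_t|=1$;
\item[(b)] the block is long and $|\langle e,v_t\rangle|=\varepsilon$, or the block is short and the oscillation of $\Phi^{\theta h}_t-\Phi^{\theta h}_\sigma$ on $X_\sigma+RB_1$ equals $\varepsilon h$;
\item[(c)] $t$ is a point of $\pi_{j-1}$.
\end{itemize}
We write $a_j:=E|\pi_j|$. Step 4 shows inductively that $a_j<\infty$, so that $\pi_j$ reaches $1$.

\emph{Step 2.} We show that the expected number of blocks of $\pi_j$ which end by (b) is at most $C_{\theta,\varepsilon}h^{-p_d}$.

If a long block $[\sigma,\tau]$ ends by (b), then $|X_\tau-X_\sigma|\ge\varepsilon\|R\|\ge\varepsilon\delta$. The expected sum of the squared increments of $X$ is at most $1$. So the expected number of these blocks is at most $(\varepsilon\delta)^{-2}$.

For the short blocks write $\Phi:=\Phi^{\theta h}$, and let $K\le C$ be a Lipschitz constant of $\Phi$ on $B_{3/2}$. The conjugate
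\[
\gamma_t(y):=\max_{x\in B_{3/2}}\{\langle x,y\rangle-\Phi_t(x)\},\qquad y\in B_K,
\]
is a submartingale bounded by $C$. Consider a short block $[\sigma,\tau]$ and put $\varphi_t(v):=\Phi_t(X_\sigma+Rv)/h$. For almost every $v\in B_2$ set $y(v):=hR^{-1}\nabla\varphi_\sigma(v)\in B_K$ and
\[
w(v):=\max_{v'\in B_2}\{\varphi_\tau(v)+\langle\nabla\varphi_\sigma(v),v'-v\rangle-\varphi_\tau(v')\}\ge0.
\]
The maximum defining $\gamma_\sigma(y(v))$ is attained at $X_\sigma+Rv$. Therefore
\begin{equation}\label{e:gap}
\gamma_\tau(y(v))-\gamma_\sigma(y(v))\ge h\big(\varphi_\sigma(v)-\varphi_\tau(v)+w(v)\big).
\end{equation}

We claim that $\int_{B_2}w\,dv\ge c_\varepsilon$ if the block ends by (b). The function $w$ does not change if we subtract the same affine function from $\varphi_\sigma$ and $\varphi_\tau$, or a constant from $\varphi_\tau$. By Lemma \ref{l:block}(i), each of the two is within $C$ of an affine function on $B_2$, and their difference has oscillation $\varepsilon$ on $B_1$. We may thus assume that both are bounded by $C$ on $B_2$. Suppose there were a sequence of such pairs of convex functions with $\int w\,dv\to0$. Along a subsequence they converge locally uniformly in the open ball to convex functions $\varphi$ and $\tilde\varphi$, their gradients converge a.e., and $w\to0$ a.e. Then $\nabla\varphi(v)\in\partial\tilde\varphi(v)$ for a.e.\ $v$, so $\tilde\varphi-\varphi$ is constant. But its oscillation on $B_1$ is $\varepsilon$. This contradiction proves the claim.

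Let $k(y):=E[\gamma_\tau(y)-\gamma_\sigma(y)|\F_\sigma]\ge0$, in a version which is continuous in $y$. The Hessian bound in Lemma \ref{l:reg}(iii) and $\|R\|\le\delta$ give $|y(v)-y(v')|\ge c_\theta(h/\delta)|v-v'|$. Since $y(\cdot)$ is $\F_\sigma$-measurable and $\varphi(v)$ is a supermartingale, \eqref{e:gap} yields for short blocks
\[
\int_{B_K}k(y)\,dy\ge c_\theta\Big(\frac h\delta\Big)^d\int_{B_2}k(y(v))\,dv
\ge c_{\theta,\varepsilon}\,h\Big(\frac h\delta\Big)^dP(\text{the block ends by (b)}\,|\F_\sigma).
\]
The left-hand side is nonnegative for every block, and its expectations sum to at most $C$. In view of \eqref{e:balance}, this completes the step.

\emph{Step 3.} Let $j\ge0$ and $h=\theta^j$. Let $[\sigma,\tau]$ be the $k$-th interval of $\pi_j$ for a fixed $k$, and let $\pi'$ consist of finitely many stopping times $\sigma=s_0\le\dots\le s_m\le\tau$. We show that
\begin{equation}\label{e:parent}
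T(\Phi^{\theta h},X,\pi')\le Ch\big(\varepsilon E|\pi'|+\varepsilon^{1-p_{d-1}}P(\sigma<1)\big).
\end{equation}
Write again $\Phi=\Phi^{\theta h}$. We argue separately on the two $\F_\sigma$-measurable parts of $\{\sigma<1\}$ on which the block is short or long.

Suppose that the block is short, or that $j=0$. For $\sigma\le s<t\le\tau$, the bound on the oscillation gives
\[
\Phi_s(X_t)-\Phi_t(X_s)\le\Phi_\sigma(X_t)-\Phi_\sigma(X_s)+\Phi_s(X_\sigma)-\Phi_t(X_\sigma)+2\varepsilon h.
\]
The sum over $\pi'$ is thus at most $\Phi_\sigma(X_{s_m})-\Phi_{s_m}(X_\sigma)+2\varepsilon h|\pi'|$. The difference of the first two terms has conditional expectation at most $Ch$. This follows from Lemma \ref{l:block}(i),(ii) if $j\ge1$, and from boundedness if $j=0$.

Suppose that the block is long. We condition on this event, use the filtration $(\F_{\sigma\vee t})$, and keep all processes constant outside $[\sigma,\tau]$. Then
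\[
\psi_t(v):=h^{-1}(\Phi_t-\bar L_t)(X_\sigma+Rv)
\]
is a convex supermartingale field on $B_2$. By Lemma \ref{l:block}, it is bounded by $C$ and $T(\Phi,X,\pi')=hT(\psi,v,\pi')$. Let $v'$ be the orthogonal projection of the martingale $v$ onto $e^\perp$. Since $|v-v'|\le\varepsilon$ and $\psi$ is $C$-Lipschitz on $B_1$, we have
\[
T(\psi,v,\pi')\le T(\psi,v',\pi')+C\varepsilon E|\pi'|.
\]
Identify $e^\perp$ with $\R^{d-1}$ by an $\F_\sigma$-measurable isometry. The induction hypothesis, applied to the restriction of $\psi/C$ with parameter $\varepsilon$, gives $T(\psi,v',\pi')\le C\varepsilon E|\pi'|+C\varepsilon^{1-p_{d-1}}$. This proves \eqref{e:parent}.

\emph{Step 4.} We prove (ii). Let $j\ge0$, $h=\theta^j$ and $a_j<\infty$. Let $\pi$ consist of the first $m$ blocks of $\pi_{j+1}$, and put $n:=E|\pi|\le m$. Each of these blocks lies in one interval of $\pi_j$. We apply \eqref{e:parent} to the times $(\sigma\vee s)\wedge\tau$, $s\in\pi$, and sum over the intervals $[\sigma,\tau]$ of $\pi_j$. This gives
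\[
T(\Phi^{\theta h},X,\pi)\le Ch\big(\varepsilon n+\varepsilon^{1-p_{d-1}}a_j\big).
\]
Every block of $\pi$ ends by (a), (b) or (c). By Lemma \ref{l:block}(iii) and Step 2, there is $C_1\ge1$ depending only on $d$ such that
\[
n\le\frac n2+\frac{C_1}\theta\big(\varepsilon n+\varepsilon^{1-p_{d-1}}a_j\big)+C_{\theta,\varepsilon}(\theta h)^{-p_d}+a_j.
\]
We choose $\varepsilon:=\theta/(4C_1)$, absorb the terms containing $n$, and let $m\to\infty$. We obtain
\[
a_{j+1}\le C_2\theta^{-p_{d-1}}a_j+C_\theta\theta^{-(j+1)p_d},
\]
where $C_2$ does not depend on $\theta$. As $p_{d-1}<p_d$, we can fix $\theta$ with $C_2\theta^{p_d-p_{d-1}}\le1/2$. Then the sequence $\theta^{jp_d}a_j$ is bounded by a constant depending only on $d$.

\emph{Step 5.} We prove (i). Let $s\le t$ be consecutive times of an arbitrary partition $\pi$, and put $D(u):=f_s(X_u)-f_u(X_s)$. On $\{s<1\}$ and for $j\ge1$, let $[\sigma_j,\tau_j]$ be the block of $\pi_j$ with $\sigma_j\le s<\tau_j$. Its index is $\F_s$-measurable. The stopping times $t_0:=t$ and $t_j:=t\wedge\tau_j$ decrease in $j$.

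By Lemma \ref{l:block}(ii), the expectations of $D(t_j)$ and $D(t_{j+1})$ do not change if $f$ is replaced by $f-L$, where $L$ belongs to $[\sigma_j,\tau_j]$ (take $L=0$ for $j=0$). By Lemma \ref{l:block}(i),
\[
E[D(t_j)-D(t_{j+1})]\le C\theta^jP(s<\tau_{j+1}<t),\qquad E[D(t_J)]\le C\theta^JP(s<t)
\]
for all $j,J\ge0$. We sum over $j<J$ and over the intervals of $\pi$. Since $p_d>1$, we get
\[
T(f,X,\pi)\le C\theta^JE|\pi|+C\sum_{j<J}\theta^ja_{j+1}\le C\theta^JE|\pi|+C\theta^{J(1-p_d)}.
\]
It remains to take the least $J$ with $C\theta^J\le h$.
\end{proof}

\subsection{Extension result}
We can now pass from deterministic points to semimartingales.

\begin{theorem}\label{t:extension}
Let $d\ge1$, let $f$ be a convex supermartingale field on $\R^d$, and let $X$ be a continuous $\R^d$-valued semimartingale. Then $f(X)\in\cS_p$ for every $p>p_d$.

Moreover, if $f$ decreases in $t$ and $Y$ is any predictable process with $Y_t\in\partial f_t(X_t)$, then
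\begin{equation}\label{e:ito}
f_t(X_t)=\int_0^t\langle Y_s,dX_s\rangle+A_t,
\end{equation}
where $\var_p(A)<\infty$ a.s.\ for every $p>p_d$.
\end{theorem}

Such a process $Y$ always exists, for instance the subgradient of least norm.

\begin{proof}
We may assume $p_d<p<2$.

\emph{Step 1.} We reduce to a normalized pair. Write $X=X'+V$, where $X'$ is a local martingale and $V$ has finite variation with $V_0=0$. Let $\bar V_t$ be the variation of $V$ on $[0,t]$. After conditioning on an event in $\F_0$ and stopping $f$ and $X$, we may assume that $|X'|\le n$, that $\bar V\le n$, and that $f$ is bounded on $B_{4n}$. Then $f$ is $K$-Lipschitz on $B_{3n}$ for some constant $K$. Set
\[
\tilde f_t(x):=f_t(x+V_t)-K\bar V_t,\qquad x\in B_{2n}.
\]
For $s\le t$ we have $\tilde f_t(x)\le f_t(x+V_s)-K\bar V_s$. So $\tilde f$ is a bounded convex supermartingale field, which is decreasing if $f$ is. Both $f(X)-\tilde f(X')$ and $\int\langle Y,dV\rangle$ have finite variation. After rescaling we may therefore assume that $(f,X)$ is normalized.

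\emph{Step 2.} We approximate $Z:=f(X)$ by semimartingales. Take the partitions from Proposition \ref{p:key}(ii). On each block $[\sigma,\tau)$ of $\pi_j$ put $Z^j_t:=L_t(X_t)$, and let $Z^j$ be continuous at $1$. Then $|Z-Z^j|\le C\theta^j$. Integration by parts gives $Z^j=M^j+A^j$, where $M^j$ is a continuous local martingale starting at $0$ and $A^j$ has finite variation. Fix $j$, put $h:=\theta^j$, and write
\[
U:=Z^{j+1}-Z^j=N+D,\qquad N:=M^{j+1}-M^j,\qquad D:=A^{j+1}-A^j.
\]
We have $|U|\le C_3h$ for a constant $C_3$, and we claim that
\begin{equation}\label{e:ND}
E\var_1(D)\le Ch^{1-p_d},\qquad E[N]_1\le Ch^{2-p_d}.
\end{equation}

The jumps of $D$ are bounded by $2C_3h$ and occur at points of $\pi_{j+1}$. Consider a block $[\sigma',\tau']$ of $\pi_{j+1}$ with data $R',L'$, contained in a block of $\pi_j$ with data $R,L$. Put $Q:=(R^{-2}+R'^{-2})^{-1/2}$, so that $|Q^{-1}x|^2=|R^{-1}x|^2+|R'^{-1}x|^2$. The set $X_{\sigma'}+QB_1$ lies in the ellipsoids of Lemma \ref{l:block}(i) for both blocks, so $|L'_t-L_t|\le Ch$ on it. Moreover $u_t:=Q^{-1}(X_t-X_{\sigma'})$ satisfies $|u_t|^2\le5$. On $[\sigma',\tau')$ we thus have
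\[
U_t=\alpha_t+\langle\beta_t,u_t\rangle,
\]
where $\alpha$ and $\beta$ are continuous martingales bounded by $Ch$. The finite variation part is the covariation of $\beta$ and $u$. By the Kunita-Watanabe inequality, its expected variation is at most $ChP(\sigma'<1)$. Summing over the blocks gives the first bound in \eqref{e:ND}. The second follows by localization from
\[
[N]_t\le[U]_t=U_t^2-U_0^2-2\int_0^tU_{s-}\,dN_s-2\int_0^tU_{s-}\,dD_s.
\]

\emph{Step 3.} We sum over $j$. Let $\nu(\lambda)$ be the largest number of non-overlapping intervals over which $D$ changes by more than $\lambda$. Then $\nu(\lambda)\le\var_1(D)/\lambda$. If $\lambda\ge4C_3h$, then $N$ changes by more than $\lambda/2$ over each such interval $(s,t]$. The interval therefore contains one of the successive stopping times at which $N$ has moved by $\lambda/4$, and so $E\nu(\lambda)\le16\lambda^{-2}E[N]_1$. As $1<p<2$, the bounds \eqref{e:ND} give
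\[
E\var_p(D)^p\le\sum_{i\in\mathbb Z}2^{(i+1)p}E\nu(2^i)\le C_ph^{p-p_d}.
\]
Hence $\sum_j\var_p(A^{j+1}-A^j)<\infty$ a.s. By \eqref{e:ND} and Doob's inequality, $M^j$ converges uniformly a.s.\ to a continuous local martingale $M$. Therefore $A^j\to Z-M$ uniformly, and $\var_p(Z-M)<\infty$ a.s.

Finally, suppose that $f$ is decreasing. Then $L$ does not depend on time within a block, and $dM^j=\langle\nabla L,dX\rangle$ there. The vector $R(Y_t-\nabla L)$ is a subgradient at $v_t\in B_1$ of $v\mapsto(f_t-L)(X_\sigma+Rv)$. This function is bounded by $C\theta^j$ on $B_2$, so the vector has norm at most $C\theta^j$. Since $\langle Y-\nabla L,dX\rangle=\langle R(Y-\nabla L),dv\rangle$ and $|v|\le1$, the expected quadratic variation of $\int\langle Y,dX\rangle-M^j$ is at most $C\theta^{2j}E|\pi_j|$, which tends to $0$. This proves \eqref{e:ito}.
\end{proof}

\subsection{Optimality}
In this subsection $W$ is a $d$-dimensional Brownian motion for the given filtration, and $p:=p_d$.

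\begin{theorem}\label{t:sharp}
For every $d\ge1$ there is a convex field $f$ on $\R^d$ which decreases in $t$, satisfies $\big|f_t(x)-|x|^2/2\big|\le C+|x|$, and is such that $f(W)\notin\cS_{p_d}$.
\end{theorem}

The field is built by modifying conjugates. For a continuous convex function $g\colon B_1\to[0,\infty)$, let $f(x):=\max_{y\in B_1}\{\langle x,y\rangle-g(y)\}$, which is convex and $1$-Lipschitz on $\R^d$. For $H>0$ put
\[
\vol_f(x,H):=\int_{B_1}\big(\langle x,y\rangle-g(y)-f(x)+H\big)^+dy.
\]
This quantity is continuous in $H$ and increases from $0$ to $\infty$. The \emph{cut of depth $H$ at $x$} replaces $g(y)$ by $\max\{g(y),\langle x,y\rangle-f(x)+H\}$. It decreases $f$, lowers $f(x)$ by exactly $H$, and raises $\int_{B_1}g\,dy$ by $\vol_f(x,H)$. The next lemma locates points where a deep cut is cheap, and shows that they survive small changes of $g$.

\begin{lemma}\label{l:cap}
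\begin{itemize}
\item[(i)] Let $b,\delta,H>0$ with $r:=\sqrt{H/b}\le\delta/4$. Suppose that $0\le f-\ell\le b\delta^2/4$ on $\bar x+B_\delta$, where $\ell$ is affine and $\ell(\bar x)=f(\bar x)$. Then there is $x_0\in\bar x+B_{\delta/2}$ such that $\vol_f(x,2H)\le CH(bH)^{d/2}$ for all $x\in x_0+B_r$.
\item[(ii)] Let $\tilde f$ correspond to $\tilde g\ge g$. If $\vol_f(x,2H)\le\Delta$ and $\int_{B_1}(\tilde g-g)\,dy\le2^{-d-2}\Delta$, then $\vol_{\tilde f}(x,H)\le\Delta$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $x_0$ maximize $f-\ell-b|\cdot-\bar x|^2$ on $\bar x+B_\delta$. The maximum is nonnegative, so $|x_0-\bar x|\le\delta/2$. The convex function $f$ is touched from above by a paraboloid at $x_0$. Hence it has a gradient $y_0$ there, and
\[
0\le f(x_0+z)-f(x_0)-\langle z,y_0\rangle\le b|z|^2,\qquad|z|\le\delta/2.
\]
Let $|x-x_0|\le r$. If the integrand of $\vol_f(x,2H)$ is positive at $y$, then $f(x+z)\ge f(x)-2H+\langle z,y\rangle$ for all $z$. For $|z|\le r$ this gives $\langle z,y-y_0\rangle\le2H+4br^2=6H$, so that $|y-y_0|\le6\sqrt{bH}$. As the integrand is at most $2H$, the claim follows.

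(ii) Choose $H_0\ge2H$ with $\vol_f(x,H_0)=\Delta$. By concavity of $\langle x,y\rangle-g(y)$, a homothety of ratio $1/2$ about a maximizer shows that $\vol_f(x,H_0/2)\ge2^{-d-1}\Delta$. If $\tilde f(x)\le f(x)-H_0/2$, then $\tilde g$ would dominate the result of the cut of depth $H_0/2$, contrary to the bound on $\int(\tilde g-g)\,dy$. Thus $\tilde f(x)-H\ge f(x)-H_0$. Together with $\tilde g\ge g$, this gives $\vol_{\tilde f}(x,H)\le\vol_f(x,H_0)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:sharp}]
\emph{Step 1.} We construct an auxiliary field for each $\lambda\ge1$. The construction depends on integers $J$ and $n$ to be chosen below. Put
\[
\kappa:=2^{-d-2}/J,\qquad\Delta_j:=n^{-j},\qquad H_j:=\lambda\Delta_j^{1/p}.
\]
We require that $n$ is even and $\kappa n$ is an integer. For $1\le j\le J$, the \emph{times of level $j$} are the multiples of $\Delta_j$ in $(0,1)$ which are not multiples of $\Delta_{j-1}$. The $n-1$ such times between two consecutive multiples of $\Delta_{j-1}$ form a \emph{group}. Fix $0<\eta<\Delta_J/2$ with $\eta^{1/3}\le H_J/\lambda$.

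Start from $g=0$ and go through the times of all levels in chronological order. Call a time $t$ of level $j$ \emph{favorable} if $\vol_{f_t}(W_t,H_j)\le\Delta_j$. At each of the first $\kappa n$ favorable times of a group, make the cut of depth $H_j$ at $W_t$, and let $f$ pass linearly from the old function to the new one during $[t,t+\eta]$. At all other times $f$ stays constant. This defines a decreasing, $1$-Lipschitz convex field.

In total the cuts raise $\int g\,dy$ by at most $J\kappa\le1$. Hence $\min g\le C$ throughout, and $|f_t(x)|\le C+|x|$ whatever the parameters are. In the same way, the cuts made strictly between two consecutive multiples of $\Delta_j$ raise $\int g\,dy$ by at most
\begin{equation}\label{e:budget}
J\kappa\Delta_j=2^{-d-2}\Delta_j.
\end{equation}

\emph{Step 2.} We show that $f$ is usually close to an affine function near $W$. Let $q$ be a positive integer. Fix a level $j$, and put $\Delta:=\Delta_j$ and $\delta:=q\sqrt\Delta$. Let $\ell_s$ be the tangent of $f_s$ at $W_s$ whose slope has least norm, and let $\beta_s$ be the maximum of $f_s-\ell_s$ on $W_s+B_\delta$. Call a time $t$ of level $j$ \emph{good} if
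\[
\beta_s\le K\delta^{2/p}\qquad\text{for }s:=t-\Delta/2.
\]
We claim that for some $K$ depending only on $d$, and all $n\ge32q^2$, the expected number of good times of level $j$ is at least $\frac78\Delta^{-1}$.

Choose $r_0$ with $P(\max|W|>r_0)\le1/32$, and let $X$ be $W$ stopped on leaving $B_{r_0+1}$. Let $s+\delta^2\le1$, and note that $3\delta\le1$. On $\Omega_s:=\{\max_{u\le s}|W_u|\le r_0\}$, the conditional law of $X_{s+\delta^2}-X_s$ dominates $c\delta^{-d}$ times Lebesgue measure on $B_{2\delta}$. The maximum over $B_\delta$ of a nonnegative convex function is at most $2^d$ times its average over $B_{2\delta}$. By \eqref{e:split}, it follows that
\[
E[\beta_s1_{\Omega_s}]\le CE[f_s(X_{s+\delta^2})-f_{s+\delta^2}(X_s)].
\]
The times $s=(k-\frac12)\Delta\le1-\delta^2$ form $q^2$ progressions of step $\delta^2$. We apply Proposition \ref{p:key}(i), after rescaling, to each of them with $h=\delta^{2/p}$. This gives
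\[
\sum_sE[\beta_s1_{\Omega_s}]\le Cq^2\delta^{2/p-2}=C\delta^{2/p}\Delta^{-1}.
\]
For large $K$, Markov's inequality bounds by $1/32$ the expected proportion of $k\in\{1,\dots,\Delta^{-1}\}$ for which $\Omega_s$ holds and $\beta_s>K\delta^{2/p}$. The same bound holds for the proportions with $s>1-\delta^2$, with $k$ divisible by $n$, and with $\Omega_s$ failing. This proves the claim.

\emph{Step 3.} We show that good times are favorable with probability bounded from below. Let $t$ be a good time of level $j$ and $s=t-\Delta/2$. Neither $s$ nor $t$ lies in the interior of a transition interval. Put $b:=4K\delta^{2/p-2}$ and $H:=H_j$. Since $(d+1)/p-d/2=1$, we have
\[
H(bH)^{d/2}=C\lambda^{1+d/2}q^{-d(1-1/p)}\Delta,\qquad
\sqrt{H/b}=c\sqrt\lambda\,q^{1-1/p}\sqrt\Delta.
\]
Choose $q$, depending only on $\lambda$ and $d$, so large that $\sqrt\Delta\le\sqrt{H/b}\le\delta/4$ and the bound in Lemma \ref{l:cap}(i) is at most $\Delta$. Then $\vol_{f_s}(\cdot,2H)\le\Delta$ on a ball of radius $\sqrt\Delta$ whose center is within $q\sqrt\Delta$ of $W_s$. If $W_t$ lies in this ball, then $t$ is favorable by \eqref{e:budget} and Lemma \ref{l:cap}(ii). Hence there is $c_q>0$ such that
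\[
P(t\text{ is favorable}\,|\F_s)\ge c_q\quad\text{on the $\F_s$-measurable event }\{t\text{ is good}\}.
\]

Now choose $J$ with $\kappa\le c_q/4$, and then $n\ge\max\{32q^2,64c_q^{-2}\}$. By Step 2 and Markov's inequality, the expected proportion of groups of level $j$ with fewer than $n/2$ good times is at most $1/4$. Within a group, the number of favorable times minus the sum of their conditional probabilities has mean zero and variance at most $n$. So the probability that a group has at least $n/2$ good times but fewer than $c_qn/4$ favorable times is at most $16/(c_q^2n)\le1/4$. Consequently, in expectation at least half of the groups of each level contain $\kappa n$ cuts.

Let $S$ be the sum of the $p$-th powers of the depths of all cuts. There are $n^{j-1}$ groups of level $j$, and $H_j^p=\lambda^pn^{-j}$. Thus $S\le J\kappa\lambda^p$ and $ES\ge J\kappa\lambda^p/2$, which implies
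\begin{equation}\label{e:gain}
P(S\ge2^{-d-4}\lambda^p)\ge1/3.
\end{equation}

\emph{Step 4.} Let $f^{(m)}$, $S_m$ and $\eta_m$ be the objects constructed for $\lambda=4^m$, and set
\[
f_t(x):=\frac{|x|^2}2+\sum_{m\ge1}2^{-m}f^{(m)}_t(x).
\]
This is a decreasing convex field with the stated bound. Let $Y$ and $A$ be as in \eqref{e:ito} for $X=W$. Since $|Y|\le1+|W|$, both $W$ and $\int\langle Y,dW\rangle$ are a.s.\ H\"older continuous of order $1/3$. All summands of $f$ decrease in time. So there is a finite random variable $\xi$ such that, whenever $f^{(m)}$ has a cut of depth $H$ at time $t$,
\[
A_{t+\eta_m}-A_t\le-2^{-m}H+\xi\eta_m^{1/3}\le-(2^{-m}-\xi4^{-m})H.
\]
For fixed $m$ these intervals are disjoint. Hence $\var_p(A)^p\ge2^{-(m+1)p}S_m$ for all large $m$. By \eqref{e:gain}, with probability at least $1/3$ one has $S_m\ge2^{-d-4}4^{mp}$ for infinitely many $m$, and then $\var_p(A)=\infty$. The decomposition in $\cS_{p'}$ is unique for $p<p'<2$, so $f(W)\notin\cS_p$.
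\end{proof}

\begin{remark}
For convex fields of submartingales no exponent below $2$ works, even if $d=1$. Take $\chi\in C_c^\infty(\R)$ with $\chi(0)>0$ and so small in $C^2$ that $u(t,x):=\sqrt{1+x^2}+\chi(x)\sin2\pi t$ is convex in $x$ and $\partial_tu+\frac12\partial_x^2u\ge0$. Then
\[
f_t(x):=\sum_{j\ge1}j^{-2}2^{-j}u\big(4^jt,2^j(x-W_t)\big)
\]
is a convex field and a submartingale for each $x$. Up to an additive constant, $f_t(W_t)=\chi(0)\sum_jj^{-2}2^{-j}\sin(2\pi4^jt)$. This function has modulus of continuity $o(\sqrt{|t-s|})$, and hence zero quadratic variation. If it belonged to $\cS_r$ for some $r<2$, it would thus have finite $r$-variation. Its $k$-th Fourier coefficient would then be $O(k^{-1/r})$, which is false.
\end{remark}

\begin{remark}
Nor does any exponent below $2$ work on an infinite-dimensional Banach space. Take a biorthogonal sequence $(x_i,y_i)$, split the indices into sets $I_d$ of size $d$, and choose disjoint time intervals, one for each $d$. On the $d$-th interval run a time-rescaled independent copy $(f^d,(W^i)_{i\in I_d})$ of the example in Theorem \ref{t:sharp}, and keep it constant at other times. Put
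\[
X:=\sum_d\alpha_d\sum_{i\in I_d}W^ix_i,\qquad
f_t(x):=\sum_d\beta_df^d_t\big((\langle x,y_i\rangle/\alpha_d)_{i\in I_d}\big).
\]
If first $\alpha_d>0$ and then $\beta_d>0$ are chosen small enough, $X$ is a continuous martingale, and $f$ is adapted, continuous, convex and decreasing. On the $d$-th interval the increments of $f(X)$ are $\beta_d$ times those of the $d$-th example. Since $p_d\to2$, we have $f(X)\notin\cS_r$ for all $r<2$.
\end{remark}

\section{Fenchel-Moreau type duality for process-valued functions}\label{s:duality}

A convex field $g$ on $\R^d$ is called \emph{coercive} if $\alpha\le g_t\le\beta$ for deterministic continuous functions $\alpha,\beta\colon\R^d\to\R$ with $\alpha(x)/|x|\to\infty$ as $|x|\to\infty$. In the conjugate
\[
g^\ast_t(y):=\sup_{x\in\R^d}\{\langle x,y\rangle-g_t(x)\},
\]
the supremum is then attained in a deterministic compact set when $y$ stays bounded. Since $\beta^\ast\le g_t^\ast\le\alpha^\ast$, it follows that $g^\ast$ is again a coercive convex field, and $g^{\ast\ast}=g$. We say that $g$ satisfies \emph{Jensen's inequality along martingales} if
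\begin{equation}\label{e:jensen}
g_s(E[\xi|\F_s])\le E[g_t(\xi)|\F_s]
\end{equation}
for all $s\le t$ and all bounded $\F_t$-measurable $\xi\colon\Omega\to\R^d$. This holds, for instance, if $g$ increases in $t$.

The equivalence in the next theorem is a form of the classical duality for conditional expectations of convex integrands, see \cite{Bismut}. The new assertions are (ii) and (iii).

\begin{theorem}\label{t:main}
A coercive convex field $g$ on $\R^d$, $d\ge1$, satisfies Jensen's inequality along martingales if and only if $g^\ast$ is a convex supermartingale field. For such fields the following hold.
\begin{itemize}
\item[(i)] For every $X\in(\cS_1)^d$ one has $g(X)\in\cS_1$ and, pointwise,
\[
g(X)=\sup_{Y\in(\cS_1)^d}\{\langle X,Y\rangle-g^\ast(Y)\}.
\]
\item[(ii)] For every $Y\in(\cS_1)^d$ and every $p>2(d+1)/(d+2)$ one has $g^\ast(Y)\in\cS_p$.
\item[(iii)] If the filtration carries a $d$-dimensional Brownian motion $W$, there is such a field $g$, increasing in $t$, with $g^\ast(W)\notin\cS_p$ for all $1\le p\le2(d+1)/(d+2)$.
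\end{itemize}
\end{theorem}

\begin{proof}
Assume \eqref{e:jensen}. Fix $y$ and $s\le t$, and let $\xi$ be the element of least norm in $\partial g^\ast_t(y)$. It is bounded and $\F_t$-measurable, and
\begin{align*}
E[g_t^\ast(y)|\F_s]&=\langle E[\xi|\F_s],y\rangle-E[g_t(\xi)|\F_s]\\
&\le\langle E[\xi|\F_s],y\rangle-g_s(E[\xi|\F_s])\le g_s^\ast(y).
\end{align*}
Conversely, let $g^\ast$ be a convex supermartingale field. Each $g^\ast(y)$ is bounded, hence a supermartingale, and so
\[
\langle E[\xi|\F_s],y\rangle-g^\ast_s(y)\le E[\langle\xi,y\rangle-g_t^\ast(y)|\F_s]\le E[g_t(\xi)|\F_s].
\]
The supremum over $y\in\mathbb Q^d$ gives \eqref{e:jensen}.

(i) By localization we may assume that $X=X'+V$, where $X'$ is a bounded martingale and $V$ starts at $0$ and has a bounded variation process $\bar V$. Let $K$ be a deterministic Lipschitz constant of $g$ on a sufficiently large ball. For $s\le t$, \eqref{e:jensen} gives
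\[
E[g_t(X_t)+K\bar V_t|\F_s]\ge E[g_t(X'_t+V_s)|\F_s]+K\bar V_s\ge g_s(X_s)+K\bar V_s.
\]
Thus $g(X)+K\bar V$ is a continuous submartingale, and $g(X)\in\cS_1$. The representation follows from $g=g^{\ast\ast}$, because constant processes belong to $(\cS_1)^d$.

(ii) This is Theorem \ref{t:extension} applied to $g^\ast$.

(iii) The field $f$ of Theorem \ref{t:sharp} is coercive and decreasing. Hence $g:=f^\ast$ is coercive and increasing, and $g^\ast(W)=f(W)\notin\cS_{p_d}$.
\end{proof}

\end{document}
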